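# Limits of Patch-Based Experiment Scheduling for Crosstalk Characterization

Claude

*Autonomous unpublished manuscript*

## Abstract

Crosstalk in a quantum processor has to be measured regularly, so the measurement should take few experiments. Wagner, Egger and Liers minimize this number by coloring an interference graph. They ask whether the coloring of a large patch can be transferred to an entire qubit lattice. We show how much such a transfer can lose. For every periodic coupling graph in dimension $d$, a patch with $4d+4$ unit cells per side yields a schedule within a factor $d+1$ of the optimum. We construct lattices on which this factor persists for patches whose side is exponential in a power of the cell size. Their optimum stays almost constant as the chip grows, until one more layer of cells multiplies it by $d+1-\varepsilon$. The same constant is a complexity threshold. Approximating the optimum within a constant ratio $\rho$ is NP-complete for $\rho\ge d+1$ and PSPACE-complete for $d\le\rho<d+1$. In two dimensions, the remaining range $\rho<2$ is undecidable. Our examples have large degree, so these lower bounds concern methods for general lattices rather than today's architectures.

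## 1 Introduction

A two-qubit gate can disturb the qubits next to it. Noise-aware compilation needs this effect to be measured for every coupler of a chip. Wagner, Egger and Liers [1] measure couplers in parallel when their neighborhoods do not overlap. An optimal schedule is then a minimum vertex coloring of an interference graph. Since large chips repeat a unit cell, one would like to solve this problem on one patch and reuse the solution.

**Existing scheduling methods.** Ref. [1] gives an optimal schedule with six experiments for the heavy-hexagonal lattice. For a grid and a degree-six architecture, it solves finite instances by integer programming. Kattemölle [2] shows that an *edge* coloring of a small wrapped patch extends to the whole lattice with at most one color more than the optimum. The conclusion of Ref. [1] proposes to carry this result over to interference graphs.

**Existing lower bounds.** The scheduling problem is a distance edge coloring problem [3], which is NP-hard to approximate on finite graphs [4]. Orlin [5] shows that many NP-complete problems become PSPACE-complete on one-dimensional periodic instances, and Ref. [6] proves this for a distance coloring problem. Approximation algorithms for periodic instances are developed in Ref. [7]. In two dimensions, tiling is undecidable [8], and so is extending a partial three-coloring [9]. Optimal colorings can be chosen periodic in one dimension, but not in general graphs with many symmetries [10]. These results do not determine how well a patch approximates a lattice.

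**Our contribution.** A standard decomposition transfers a schedule from a patch of constant side with a loss of $d+1$. From a patch of exponential side, the loss is at most $d$. Our main result is that the first factor cannot be improved until the side is exponential in a power of the cell size. In two dimensions, adding one row and one column of cells to such a huge chip can almost triple the number of experiments.

Other algorithms meet the same barrier. Approximation within any ratio below $d+1$ is PSPACE-hard. Thus, unless NP = PSPACE, no integer program constructible in polynomial time achieves such a ratio on all lattices. We are not aware of earlier work identifying the threshold $d+1$, even for ordinary vertex coloring of periodic graphs.

Two obstacles have to be overcome. First, couplers added to create interference must themselves be scheduled. Second, one cannot simply dilute their cost by taking many copies of a gadget, because different copies could use their extra colors at different places. We therefore interleave the copies so that almost all colors needed at a site encode the same information. Lebesgue's covering theorem then forces $d+1$ disjoint sets of colors to meet somewhere.

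**Structure.** Section 2 gives the model, the upper bounds and our theorems. Section 3 encodes constraint systems in interference graphs. Section 4 derives the lower bounds, and Section 5 concludes.

## 2 Experiment Scheduling on Lattices

### 2.1 Lattices, Patches and Schedules

We call the vertices of a coupling graph *qubits* and its edges *couplers*. Two distinct couplers *interfere* if an endpoint of one is within distance two of an endpoint of the other. This is the common-neighbor rule of Ref. [1], with each gate's own qubits counted in its neighborhood. A *schedule* colors the couplers so that interfering couplers get different colors. The least number of colors is $\kappa(G)$.

Fix $d\ge1$. The elements of $\mathbb Z^d$ are *cells*, and their distances are measured in the maximum norm. Two cells are *near* if their distance is at most one.

A *lattice* $G$ is a translation-invariant coupling graph with finitely many qubits per cell, whose couplers join qubits in near cells. It is specified by listing its qubits and couplers up to translation. Their total number is $|G|$. The *patch* $G_\ell$ is the finite chip induced by the cells $\{0,\dots,\ell-1\}^d$. Clearly,
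$$\kappa(G_1)\le\kappa(G_2)\le\dots\le\kappa(G).$$

Give each coupler a *home*, the cell of one of its endpoints, in a translation-invariant way. Interfering couplers have homes at distance at most four. Hence
$$\text{a translation-invariant set with $\mu$ couplers per cell can be scheduled with $5^d\mu$ colors.}\tag{1}$$
Indeed, color each coupler by its translation class and its home modulo five.

### 2.2 Transferring Schedules via Cubes and Tubes

The following bounds use the usual decomposition behind asymptotic dimension, compare Ref. [11], and the one-dimensional cycle argument of Refs. [5, 10].

**Lemma 1.** *There is a constant $C=C(d)$ such that every lattice $G$ has*

*(a) a periodic schedule with at most $(d+1)\,\kappa(G_{4d+4})$ colors, and*

*(b) a periodic schedule with at most $d\,\kappa(G_\ell)$ colors, for every $\ell\ge2^{C|G|^2}$.*

*Proof.* A schedule of $G_{w+4}$ properly colors the couplers of $G$ whose homes lie in the central cube of side $w$. This holds because the patch contains their endpoints and all neighbors of those endpoints.

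(a) For $j=0,\dots,d$, let class $j$ consist of the cells with no coordinate in $\{4j,\dots,4j+3\}$ modulo $4d+4$. A cell has only $d$ coordinates, so it belongs to some class. Each class is a union of cubes of side $4d$ at mutual distance at least five. Copy the patch schedule to all these cubes, with a separate palette for each class. Each coupler takes its color from the first class containing its home.

(b) Decompose only the first $d-1$ coordinates in this way. This gives $d$ classes of infinite tubes. For $d=1$, the single tube is the whole lattice. Cut a tube into segments of length four. A segment is home to $\nu=O(|G|)$ couplers, and nonconsecutive segments do not interfere.

Let $\Gamma_k$ be the digraph whose vertices are the proper $k$-colorings of a segment and whose arcs are the compatible consecutive pairs. A directed cycle in $\Gamma_k$ colors a tube periodically. It therefore gives a periodic schedule of $G$ with $dk$ colors.

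Now put $k=\kappa(G_\ell)$, so that $k\le5^d|G|$ by (1). For large $C$, the patch schedule gives a walk in $\Gamma_k$ with more than $k^\nu$ vertices. This walk contains a cycle. ∎

### 2.3 Limits of the Transfer

Our first theorem shows that Lemma 1(a) is tight even between two consecutive, very large chips.

**Theorem 1.** *For every $d\ge1$ there is $c>0$ with the following property. For every $0<\varepsilon\le1/2$ and infinitely many $\ell$, there are a connected bipartite lattice $G$ and an integer $K\ge1$ such that $\ell\ge2^{|G|^c}$ and*
$$(1-\varepsilon)K\le\kappa(G_1)\le\kappa(G_\ell)\le(1+\varepsilon)K,\qquad \kappa(G_{\ell+1})\ge(d+1)(1-\varepsilon)K.$$

For a constant $\rho\ge1$, let $\mathrm{Gap}_d(\rho)$ be the following promise problem. Given a $d$-dimensional lattice $G$ and an integer $k$, distinguish $\kappa(G)\le k$ from $\kappa(G)>\rho k$. The degree of $G$ is not restricted.

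**Theorem 2.** *For every $d\ge1$, the problem $\mathrm{Gap}_d(\rho)$ is*

*(a) NP-complete if $\rho\ge d+1$;*

*(b) PSPACE-hard if $\rho<d+1$, and PSPACE-complete if $d\le\rho<d+1$;*

*(c) undecidable if $\rho<2$ and $d\ge2$.*

This classifies every constant ratio in dimensions one and two.

## 3 Encoding Constraints in Interference Graphs

A *constraint system* has *sites* $\mathbb Z^d\times A$, where $A$ is finite and nonempty, and *labels* $[n]=\{1,\dots,n\}$, where $n\ge2$. Sites are near if their cells are near. Each ordered pair of near sites carries a relation $R_{uv}\subseteq[n]^2$. The relations are translation invariant, $R_{vu}$ is the transpose of $R_{uv}$, and $R_{uu}$ is equality. A labeling of a set of sites is *valid* if it satisfies all relations within that set.

From now on, $1/\varepsilon$ is an integer of size at least two. This section proves the following lemma.

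**Lemma 2.** *From a constraint system and $\varepsilon$, one can compute a connected bipartite lattice $G$ and an integer $K\ge1$ such that the following holds for $H=G$ and for every patch $H=G_\ell$.*

*(i) If the sites in the cells of $H$ have a valid labeling, then $\kappa(H)\le(1+\varepsilon)K$.*

*(ii) Every schedule of $H$ with at most $(d+1)K$ colors determines, for each such site $u$, a label $\sigma(u)$ and a set $C_u$ of at least $(1-\varepsilon)K$ colors. If $u,v$ are near and $C_u\cap C_v\neq\emptyset$, then $(\sigma(u),\sigma(v))\in R_{uv}$.*

*For fixed $d$ and $n$, the running time is polynomial in $|A|$ and $1/\varepsilon$.*

The construction combines two known tools. These are the product gadgets of coloring hardness proofs, see e.g. Ref. [12], and a small-bias set of Alon, Goldreich, Håstad and Peralta [13].

### 3.1 Creating Interference via Hubs

We first show that a dense pattern of common neighbors costs few couplers.

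**Lemma 3.** *Let $V$ be an abelian group of order $N^2$, and let $D\subseteq V$. Take two disjoint sets of qubits, each indexed by $V$. One can attach new qubits to them, using at most $(|D|+3)N^3$ couplers, such that $x$ in the first set and $x'$ in the second have a common new neighbor exactly when $x-x'\notin D$.*

*Proof.* Partition $V$ into $N$ parts of size $N$. For each part $P$, add a qubit adjacent to $P$ in the first set and to $V\setminus(P-D)$ in the second. This uses at most $N(N+N^2)\le2N^3$ couplers.

For each part $P$ and each $x\in P$, add a qubit adjacent to $x$ in the first set and to $(P-D)\setminus(x-D)$ in the second. This uses at most $N^2(1+|D|N)$ couplers. Now $x$ and $x'$ have a common new neighbor exactly when $x'\notin x-D$. ∎

We call the new qubits *hubs*.

### 3.2 Construction of the Lattice

Let $p$ be the least prime with
$$p\ge8\cdot15^d\,n^2|A|^2\,(2/\varepsilon)^n. \tag{2}$$
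Set
$$N=p^{6n},\qquad V=\mathbb F_p^{12n},\qquad Q=V\times V,\qquad K=|\mathbb F_p\times Q|=pN^4 .$$
For $r=(\xi,\eta)\in\mathbb F_p^2$, define
$$w(r)=\eta\,(1,\xi,\dots,\xi^{24n-1})\in Q,$$
and denote its two halves by $w^1(r),w^2(r)\in V$.

An *index* is a tuple $\omega=(a_s,r_s)_{s\in[n]}$ with $a_s\in\mathbb F_p$ and $r_s\in\mathbb F_p^2$. We call the $a_s$ its *digits*. The set $\Omega$ of indices satisfies $|\Omega|^2=N$.

**Blocks.** For each site $u$ and index $\omega$, place a *block* in the cell of $u$. This is a complete bipartite graph whose sides 1 and 2 are copies of $V$. Its couplers are the *main couplers* $e=(u,\omega,g)$, where $g=(x_1,x_2)\in Q$. Each label $s$ proposes a color for $e$, namely
$$c_s(e)=\bigl(a_s,\;g+w(r_s)\bigr)\in\mathbb F_p\times Q .$$

**Hubs.** Consider two distinct blocks $(u,\omega)$ and $(v,\omega')$ at near sites. A *match* is a pair $(s,t)\in R_{uv}$ with $a_s=a'_t$. For $i=1,2$, apply Lemma 3 to side $i$ of the two blocks, with
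$$D_i=\{\,w^i(r'_t)-w^i(r_s):(s,t)\text{ is a match}\,\}.$$
Exchanging the blocks replaces $D_i$ by $-D_i$, so the resulting condition is symmetric. We treat each unordered pair once, in lexicographic order, and put its hubs in the cell of the first block. All choices are translation invariant.

This defines $G$. It is bipartite, with the side-1 qubits and side-2 hubs forming one class. It is connected because $|D_i|\le n^2<|V|$. For fixed $d$ and $n$, it is constructed in time polynomial in $|A|$ and $1/\varepsilon$.

Two couplers in one block always interfere. Qubits in different blocks are nonadjacent, and their only common neighbors are the hubs of that pair of blocks. Hence main couplers at sites that are not near never interfere. Main couplers in distinct blocks at near sites do not interfere exactly when $x_i-x_i'\in D_i$ for both $i$. All of this also holds in a patch, since a patch containing two blocks contains their hubs.

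For distinct main couplers $e,e'$ at near sites $u,v$, we obtain two facts.

**(F1)** If $c_s(e)=c_t(e')$ for some $(s,t)\in R_{uv}$, then $e$ and $e'$ do not interfere.

**(F2)** If $e$ and $e'$ do not interfere, then their blocks are distinct and have a match. If $(s,t)$ is the only match, then $c_s(e)=c_t(e')$.

In (F1) the blocks are necessarily distinct, since $R_{uu}$ is equality and $c_s$ is injective on each block.

*Proof of Lemma 2(i).* Given a valid labeling $\sigma$, color the main couplers at $u$ by $c_{\sigma(u)}$. This uses at most $K$ colors and is proper by (F1). The number of hub couplers per cell is at most
$$2\cdot3^d(|A||\Omega|)^2\cdot4n^2N^3=8\cdot3^dn^2|A|^2\,K/p .$$
By (1) and (2), they need at most $\varepsilon K$ further colors. ∎

### 3.3 Decoding a Schedule

Fix a schedule of $H$ with at most $(d+1)K$ colors. Let $E(\gamma,u)$ be the set of main couplers at site $u$ with color $\gamma$, and put $\theta=|\Omega|/p^2$. The members of $E(\gamma,u)$ have distinct indices. Therefore
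$$\text{at most $\theta$ members of $E(\gamma,u)$ have prescribed digits in two given positions.}\tag{3}$$
Call $\gamma$ *heavy* at $u$ if $|E(\gamma,u)|>n^2\theta$.

**Lemma 4.** *If $\gamma$ is heavy at $u$, then $c_s$ is constant on $E(\gamma,u)$ for exactly one label $s$, called the type of $\gamma$ at $u$. If $\gamma$ is heavy at near sites $u,v$ with types $s,t$, then $(s,t)\in R_{uv}$.*

*Proof.* Write $E=E(\gamma,u)$. By (F2), any two members of $E$ have the same digit in some position. Comparing all members with a fixed one gives a position $s$ and a value $a$ such that more than $n\theta$ members have $a_s=a$.

Suppose some $e\in E$ has $a_s(e)\ne a$. Then each of those members agrees with $e$ in another position. By (3) there are at most $(n-1)\theta$ of them, a contradiction. So $a_s=a$ throughout $E$.

Take $e,e'\in E$. At most $2(n-1)\theta<|E|$ members agree with $e$ or $e'$ in a position other than $s$. Choose $e''$ among the remaining members. Its only match with either coupler is $(s,s)$, so (F2) gives $c_s(e)=c_s(e'')=c_s(e')$. By (3), no second digit is constant on $E$, so $s$ is unique.

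For the second claim, assume $u\neq v$, and let $a'$ be the constant value of $a_t$ on $E(\gamma,v)$. Choose $e\in E(\gamma,u)$ whose digits outside position $s$ all differ from $a'$. This excludes at most $(n-1)\theta$ members. Next, choose $e'\in E(\gamma,v)$ whose digits outside position $t$ differ from every digit of $e$. This excludes at most $n(n-1)\theta$ members. The only possible match of $e$ and $e'$ is now $(s,t)$. By (F2) it is a match, so $(s,t)\in R_{uv}$. ∎

The next lemma shows that a site cannot be covered cheaply by mixing colors of several types. This is the purpose of the shifts $w(r)$.

**Lemma 5.** *At every site, at least $(1-\varepsilon)K$ heavy colors have the same type.*

*Proof.* Suppose this fails at $u$. Each heavy color of type $s$ determines one value of $c_s$. Let $U_s\subseteq\mathbb F_p\times Q$ be the set of remaining values, so that $|U_s|>\varepsilon K$.

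Choose a main coupler $e=(u,\omega,g)$ uniformly at random. If $c_s(e)\in U_s$ for all $s$, then the color of $e$ is not heavy at $u$. There are $|\Omega|K/p$ main couplers at $u$. Hence
$$\Pr[c_s(e)\in U_s\text{ for all }s]\le\frac{(d+1)K\,n^2\theta}{|\Omega|K/p}=\frac{(d+1)n^2}{p}. \tag{4}$$

We now bound this probability from below. Conditional on $g$, the $n$ events are independent, with probabilities
$$\varphi_s(g)=\mathbb E_r\,q_s(g+w(r)),\qquad\text{where } q_s(g)=\Pr_a[(a,g)\in U_s].$$
The mean of $\varphi_s$ exceeds $\varepsilon$. Its Fourier coefficient at $y\in Q$ is that of $q_s$ multiplied by
$$\mathbb E_r\,e^{2\pi i\langle y,w(r)\rangle/p}=\Pr_\xi\Bigl[\sum_{j=0}^{24n-1}y_j\xi^j=0\Bigr].$$
For $y\neq0$, this factor is at most $24n/p$. Since $0\le q_s\le1$, Parseval's identity gives $\operatorname{Var}\varphi_s\le(24n/p)^2$. By Chebyshev's inequality and (2),
$$\Pr_g[\varphi_s(g)\le\varepsilon/2]\le\Bigl(\frac{48n}{\varepsilon p}\Bigr)^2\le\frac1{2n}.$$
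Thus, for at least half of all $g$, every $\varphi_s(g)$ exceeds $\varepsilon/2$. The probability in (4) is therefore at least $\frac12(\varepsilon/2)^n$. This contradicts (2). ∎

*Proof of Lemma 2(ii).* Let $\sigma(u)$ be the least type provided by Lemma 5, and let $C_u$ be the set of heavy colors of that type at $u$. Then apply Lemma 4. ∎

## 4 Lower Bounds via the Covering Theorem

By Lemma 2(ii), any $d+1$ pairwise near sites with pairwise incompatible labels force $(d+1)(1-\varepsilon)K$ colors. We now build small constraint systems in which such sites are unavoidable on a large enough chip.

### 4.1 Combining Partial Assignments

Lemma 2 is efficient only for a bounded number of labels. We therefore spread the data of one cell over many sites and recover it with the next lemma. It is essentially a special case of the combinatorial gap theorem of Barto and Kozik [14], and we include a short proof. Two partial assignments *disagree* if they differ on a common variable.

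**Lemma 6.** *For all $d,m\ge1$ there is $\tau\ge1$ with the following property. Let $W$ be a finite set, and let $\alpha_T\in\{0,1\}^T$ be given for each $T\subseteq W$ with $|T|\le\tau$. Suppose that no $d+1$ of them disagree pairwise. Then there is $\alpha\in\{0,1\}^W$ such that every $U\subseteq W$ with $|U|\le m$ is contained in some $T$ with $\alpha_T|_U=\alpha|_U$.*

*Proof.* Put $j_{d+1}=0$, $j_i=m+d\,j_{i+1}$ for $1\le i\le d$, and $\tau=j_1+dm$. For $|S|\le\tau$, let
$$\mathcal L(S)=\{\alpha_T|_S:T\supseteq S\}.$$
These lists have between $1$ and $d$ members and are closed under restriction. Call $\beta\in\mathcal L(S)$ *$j$-stable* if it extends to a member of $\mathcal L(S\cup U)$ whenever $|U|\le j$. Restrictions of $j$-stable assignments are $j$-stable. All sets used below have size at most $\tau$.

We claim that a $j_i$-stable $\beta\in\mathcal L(S)$ has a $j_{i+1}$-stable extension to $S\cup U$ whenever $|U|\le m$. Otherwise, each of its at most $d$ extensions fails to extend over some set of size at most $j_{i+1}$. Let $U'$ be the union of these sets. Then $|U\cup U'|\le j_i$, but $\beta$ has no extension in $\mathcal L(S\cup U\cup U')$. This contradicts its stability.

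Start with $S_1=\emptyset$, whose empty assignment is $j_1$-stable. Suppose that $|S_i|\le(i-1)m$ and that $\mathcal L(S_i)$ has at least $i$ members which are $j_i$-stable. Fix one of them, $\beta$.

Case 1: For some $U$ with $|U|\le m$, there are two $j_{i+1}$-stable extensions of $\beta$ to $S_i\cup U$. By the claim, $S_{i+1}=S_i\cup U$ has at least $i+1$ assignments which are $j_{i+1}$-stable. We continue with $S_{i+1}$. This case cannot occur for $i=d$.

Case 2: For every such $U$, the $j_{i+1}$-stable extension $\beta_U$ is unique. Define $\alpha(v)=\beta_{\{v\}}(v)$. For $v\in U$, uniqueness shows that $\beta_U$ restricts to $\beta_{\{v\}}$. Hence $\alpha|_U=\beta_U|_U\in\mathcal L(U)$, as required. ∎

### 4.2 Iterating a Circuit along Every Axis

Let $f$ be a partial map from $\{0,1\}^b$ to itself with nonempty domain. It is given by a Boolean circuit which also reports whether $f(x)$ is defined.

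Each cell $z$ receives $d$ strings $X_z^1,\dots,X_z^d$ of $b$ Boolean variables. For the cell $z$, we require that every $f(X_z^i)$ is defined and that
$$X^i_{z+\delta}=\begin{cases}X_z^i&\text{if }\delta_i=0,\\ f(X_z^i)&\text{if }\delta_i=1,\end{cases}\qquad\text{for all }i\in[d],\ \delta\in\{0,1\}^d. \tag{5}$$
With private auxiliary variables for the gates, this becomes a formula $\psi_z$ of polynomial size with at most three literals per clause. Let $W_z$ be its set of variables. The formulas are translates of each other, and each is satisfiable.

Take $\tau$ from Lemma 6 with $m=\max\{3,d\}$. The sites are the pairs $(z,T)$ with $T\subseteq W_z$ and $|T|\le\tau$. An assignment to $T$ is *admissible* if it satisfies every clause of $\psi_z$ whose variables all lie in $T$.

We use $n=2^\tau$ labels. At each site they name all admissible assignments, with repetitions if needed, in a translation-invariant way. For distinct near sites, $R_{uv}$ consists of the label pairs whose assignments do not disagree.

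Let $G$ and $K$ be given by Lemma 2. Since $n$ depends only on $d$, they are computable in time polynomial in the circuit size and $1/\varepsilon$. An assignment satisfying the formulas $\psi_z$ on a set of cells gives a valid labeling of their sites by restriction.

We use Lebesgue's covering theorem [15] in the following form. *If finitely many closed sets cover a $d$-dimensional cube and none meets two opposite facets, then some point lies in $d+1$ of them.*

**Lemma 7.** *If $f$ has a cycle, then $\kappa(G)\le(1+\varepsilon)K$. Otherwise, $\kappa(G_{2^b})\ge(d+1)(1-\varepsilon)K$.*

*Proof.* If $x_0,\dots,x_{P-1}$ is a cycle of $f$, then $X_z^i=x_{z_i\bmod P}$ satisfies (5) everywhere. Lemma 2(i) gives the first claim.

Now suppose that $f$ has no cycle and that $G_{2^b}$ has a schedule with fewer than $(d+1)(1-\varepsilon)K$ colors. Lemma 2(ii) gives an admissible assignment at every site of the patch. Near sites whose assignments disagree have disjoint color sets. Therefore
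$$\text{no $d+1$ pairwise near sites have pairwise disagreeing assignments.}\tag{6}$$
In particular, Lemma 6 applies to the sites of each cell $z$ and gives $\alpha_z\in\{0,1\}^{W_z}$. On the variables of any clause, $\alpha_z$ coincides with an admissible assignment. Hence $\alpha_z$ satisfies $\psi_z$.

Let $h(x)$ be the number of times that $f$ can be applied starting from $x$. Since $f$ has no cycle, $h(x)\le2^b-1$. Moreover, $h(f(x))=h(x)-1$. Evaluate the strings under $\alpha_z$. By (5), the vector
$$o(z)=y+\bigl(h(X_y^1),\dots,h(X_y^d)\bigr)\tag{7}$$
is the same for all $y\in z+\{0,1\}^d$.

Taking $y=z$ shows that every coordinate of $o(z)-z$ lies between $1$ and $2^b-1$. Cells with the same value of $o$ thus differ by at most $2^b-2$ in every coordinate.

Represent the cells of the patch by closed unit cubes, and form one closed set for each value of $o$. None of these sets meets two opposite facets of the patch. By the covering theorem, there are $d+1$ pairwise near cells with pairwise different values of $o$.

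Consider two of them, $z$ and $z'$. The sets $z+\{0,1\}^d$ and $z'+\{0,1\}^d$ share a cell $y$. By (7), $\alpha_z$ and $\alpha_{z'}$ differ on a variable in one of the strings of $y$. Choose such a variable for every pair.

Each of the $d+1$ cells $z$ is involved in $d\le m$ of these choices. By Lemma 6, it has a site whose assignment contains its chosen variables and coincides with $\alpha_z$ on them. These $d+1$ sites contradict (6). ∎

### 4.3 Patch Size and Computational Complexity

*Proof of Theorem 1.* Decreasing $\varepsilon$ if necessary, assume that $1/\varepsilon$ is an integer. Take any $b\ge1/\varepsilon$ and put $\ell=2^b-1$. Identify strings with $0,\dots,\ell$. Let $f(x)=x+1$ for $x<\ell$, and leave $f(\ell)$ undefined.

The assignment $X_y^i=y_i$ satisfies (5) for all $z\in\{0,\dots,\ell-1\}^d$. Thus $\kappa(G_\ell)\le(1+\varepsilon)K$ by Lemma 2(i). Lemma 2(ii) gives $\kappa(G_1)\ge(1-\varepsilon)K$. Since $f$ has no cycle, Lemma 7 gives the bound on $\kappa(G_{\ell+1})$.

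Finally, $|G|\le(b/\varepsilon)^{C'}\le b^{2C'}$ for a constant $C'=C'(d)$. With $c=1/(4C')$, we obtain $2^{|G|^c}\le2^{\sqrt b}\le\ell$. ∎

*Proof of Theorem 2.* By (1), we may assume $k\le5^d|G|$ when proving membership.

(a) Use a schedule of $G_{4d+4}$ with $k$ colors as a certificate. It exists if $\kappa(G)\le k$. By Lemma 1(a), it cannot exist if $\kappa(G)>(d+1)k$.

Hardness is known already for finite graphs [4], and Lemma 3 gives a short derivation. For every constant $\rho'$, it is NP-hard to distinguish $\chi(F)\le k$ from $\chi(F)>\rho'k$, given a finite graph $F$ and $k$ [16]. Let $F$ have $v$ vertices, and put $N=4v^2$ and $V=\mathbb Z_{N^2}$. Take one complete bipartite block on two copies of $V$ for each vertex of $F$. Apply Lemma 3 on both sides of every pair of blocks, with $D=\emptyset$ for adjacent vertices and $D=\{0\}$ otherwise.

Two main couplers can then share a color exactly when they have the same position in $V\times V$ and belong to nonadjacent vertices. There are at most $4v^2N^3=N^4$ hub couplers. So the optimum lies between $N^4\chi(F)$ and $N^4(\chi(F)+1)$. Put one copy of this graph in each cell and take $\rho'=2\rho$.

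(b) Let $\rho\ge d$, and recall the digraph $\Gamma_k$ from Lemma 1. It has a cycle if $\kappa(G)\le k$, and none if $\kappa(G)>dk$. Its vertices have polynomial length, and its arcs can be tested in polynomial time. By Savitch's theorem, the existence of a cycle can be decided in polynomial space.

For hardness, let $\rho<d+1$ and fix $\varepsilon$ with $(d+1)(1-\varepsilon)>\rho(1+\varepsilon)$. Consider a deterministic polynomial-space machine on a given input, with configurations encoded by $b'$ bits. Rejecting and malformed configurations are their own successors. Define $f$ on pairs consisting of a configuration and a $b'$-bit counter:

- If the configuration is accepting, return the initial configuration with counter zero.
- Otherwise, advance the machine by one step and increment the counter. Leave $f$ undefined if the counter would overflow.

Every cycle of $f$ must reset the counter, so it contains the run from the initial configuration. Hence $f$ has a cycle exactly when the machine accepts. Lemma 7 gives a polynomial-time reduction to $\mathrm{Gap}_d(\rho)$ with $k=\lfloor(1+\varepsilon)K\rfloor$.

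(c) It is undecidable whether a finite set of Wang tiles can tile the plane [8]. Use one site per cell, with the tiles as labels, duplicating a tile if necessary. Impose the matching rules along the first two axes, and allow all label pairs between other distinct near sites. Fix $\varepsilon$ with $2(1-\varepsilon)>\rho(1+\varepsilon)$ and apply Lemma 2.

A tiling gives $\kappa(G)\le(1+\varepsilon)K$. Conversely, in a schedule with fewer than $2(1-\varepsilon)K$ colors, any two sets $C_u$ intersect. The decoded labeling is then valid and gives a tiling. ∎

## 5 Conclusion

Schedules for crosstalk characterization can be transferred from a patch to a lattice, as Ref. [1] proposed. However, where edge coloring loses at most one color, scheduling can lose a factor arbitrarily close to $d+1$. This loss persists for patches whose side is exponential in a power of the cell size, and avoiding it is PSPACE-hard. In two dimensions, an exponentially large patch lowers the factor from three to two. By Theorem 2(c), no computable patch size guarantees a smaller constant.

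Theorem 2 also holds for the ordinary chromatic number of periodic graphs. The upper bounds have the same proofs. The lower bounds follow because an interference graph is itself a lattice once its cell is enlarged by a constant factor.

Two questions remain open. For $d\ge3$ and $2\le\rho<d$, we prove PSPACE-hardness but do not know whether the problem is decidable. Furthermore, our lattices have large degree and are far from planar. The worst-case loss on planar lattices of small degree, which are closer to current hardware, may be much smaller.
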